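# A Bias Adds Two Points: The $V_\gamma$ Dimension of Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many more points a Support Vector regression machine can shatter when it is given an unregularized bias. Let the data lie in a ball of radius $R$ in feature space, let the functions have norm at most $A$, and put $n=R^2A^2/\gamma^2$. Without a bias, the $V_\gamma$ dimension of the $\epsilon$-insensitive loss is $\lfloor n\rfloor$. We prove that with a bias it lies between $\lfloor n\rfloor+2$ and $\lceil n\rceil+2$ whenever $\gamma\le c\min(\epsilon,RA)$, for an absolute constant $c>0$. For integer $n$ the bias therefore adds exactly two points, whereas in classification it adds one. For every $\epsilon\geq0$, including the $L_1$ loss, we show that it adds at most $O(n^{1/3}\log^{2/3}n)$ points. Both results also hold for the fat-shattering dimension.

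## 1 Introduction

A Support Vector Machine (SVM) for regression fits functions $f_0+b$, where $f_0$ lies in a ball of a Reproducing Kernel Hilbert Space (RKHS) and the bias $b$ is unrestricted. Evgeniou and Pontil [3] bounded the $V_\gamma$ dimension of the resulting $L_1$ and $\epsilon$-insensitive loss classes by $n=R^2A^2/\gamma^2$ when $b=0$, and by $4n$ when $b$ is free. We determine the true cost of the bias: for each $\epsilon>0$ and all small $\gamma$ it is two points, up to the rounding of $n$.

One of these points is familiar from classification. The other is particular to regression. The tube around the regression function has two edges, and the bias can choose which edge passes through the data. Our main task is to show that nothing more can be gained.

For hyperplanes themselves, without a loss function, the answer is known. Vapnik's bound [9], proved by Hush and Scovel [6], says that the regular simplex is extremal, so that a bias adds one point. See [7] and [2, Section 4.2.3] for the fat-shattering version. These arguments rely on the linearity of the constraints, whereas a large loss can be incurred on either side of the tube.

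For loss classes, the aggregation theorems of Attias and Kontorovich [1] give the order of magnitude, up to logarithms when the bias is free. The contraction principle [8] gives $n+O(\sqrt{n\log n})$, as recalled in Section 2.1, and this is the best bound we know how to extract from earlier work. The bounds quoted from [3] assume that the largest eigenvalue of every Gram matrix is at most $R^2$. We assume this only of the diagonal entries.

Our proofs reveal labels one at a time and compare their entropy with the variance of the weight vector. Hanneke and Kontorovich [5] use a comparison of this kind for homogeneous classifiers. Here each label must first be replaced by a new one. The replacement is modeled on the pairing step in the proof of the contraction principle [8] and on the shifting proof of Sauer's lemma [4].

Section 2 fixes the setting. Section 3 gives the lower bound and an upper bound valid for all $\epsilon$. Section 4 gives the sharp upper bound, and Section 5 lists what remains open. The lemmas are proved in the Appendix.

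## 2 Background and Motivation

We identify an input with its feature vector $\mathbf x$, which ranges over the ball of radius $R$ in an infinite dimensional Hilbert space. Outputs $y$ are real. The hypotheses and the loss are

$$f(\mathbf x)=\langle \mathbf w,\mathbf x\rangle+b,\quad \|\mathbf w\|\le A,\qquad L_\epsilon(y,f(\mathbf x))=\max(|y-f(\mathbf x)|-\epsilon,0).$$

The case $\epsilon=0$ is the $L_1$ loss. Our upper bounds apply to every kernel with $K(x,x)\le R^2$ and every range of outputs. The lower bounds use only $|y|\le\epsilon+2\gamma$.

**Definition 2.1** *Points $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)$ are shattered at levels $\lambda_1,\dots,\lambda_N$ if for every pattern $\sigma\in\{-1,1\}^N$ some hypothesis satisfies $\sigma_i(L_\epsilon(y_i,f(\mathbf x_i))-\lambda_i)\ge\gamma$ for all $i$. The fat-shattering dimension $P_\gamma$ is the largest such $N$. The dimension $V_\gamma\le P_\gamma$ is the largest such $N$ with all levels equal.*

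Since the loss is nonnegative, shattering forces $\lambda_i\ge\gamma$. Divide $\mathbf x_i$ by $R$, multiply $\mathbf w$ by $R/\gamma$, and divide $y_i$ and $b$ by $\gamma$. Then $\|\mathbf x_i\|\le1$ and $\|\mathbf w\|^2\le n$, and $(\mathbf w,b)$ realizes $\sigma$ exactly when

$$\sigma_i(|r_i|-s_i)\ge1\ \text{ for all } i,\qquad r_i=\langle\mathbf w,\mathbf x_i\rangle+b-y_i, \tag{1}$$

where $s_i=(\epsilon+\lambda_i)/\gamma\ge1+\epsilon/\gamma$. We use these units from now on. In upper bounds we may assume $\|\mathbf x_i\|=1$, by giving each $\mathbf x_i$ a component in a new orthogonal direction.

Logarithms are natural and $H$ is Shannon entropy. We write the entropy of a random sign with mean $a$ as $\log2-\kappa(a)$. The power series of $\kappa$ gives $a^2\le2\kappa(a)\le a^2+a^4$.

**Definition 2.2** *A random separation is a finitely valued random triple $(\sigma,\mathbf w,b)$ that always satisfies (1). Its deficit is $D=N\log2-H(\sigma\mid b)\ge0$.*

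Given a random separation, we shall construct new signs $\xi_1,\dots,\xi_N$ in order, using extra randomness. Let $\mathcal F_i$ be the $\sigma$-algebra generated by $b,\xi_1,\dots,\xi_i$, and put

$$a_i=E[\xi_i\mid\mathcal F_{i-1}],\qquad W_i=(\sigma_{i+1},\dots,\sigma_N).$$

Two identities hold for any such construction, with no assumption on norms. The first is

$$\sum_iE\kappa(a_i)=D+\sum_i\big[H(\sigma_i\mid W_i,\mathcal F_{i-1})-H(\xi_i\mid W_i,\mathcal F_{i-1})\big]. \tag{2}$$

Indeed, by the chain rule the $i$-th bracket is $H(W_{i-1}\mid\mathcal F_{i-1})-H(W_i\mid\mathcal F_i)-\log2+E\kappa(a_i)$, and the sum telescopes.

For the second, let $v_i$ be $\mathcal F_i$-measurable with $E[v_i\mid\mathcal F_{i-1}]=0$. The $v_i$ are orthogonal and $Ev_i(b-y_i)=0$. Expanding the square gives

$$E\|\mathbf w\|^2=E\Big\|\mathbf w-\sum_iv_i\mathbf x_i\Big\|^2+\sum_iE\big(2v_ir_i-\|\mathbf x_i\|^2v_i^2\big). \tag{3}$$

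### 2.1 Why the contraction principle is not enough

Fix $b$ and let $N\ge n$. Contraction and the bounded differences inequality show that at most a fraction $\exp(-(\sqrt N-\sqrt n)^2/2)$ of all patterns can be realized. Only polynomially many values of $b$ matter (Lemma 3.2), so $N\le n+O(\sqrt{n\log n})$.

This estimate says almost nothing when $N-n=o(\sqrt n)$, even if $b$ takes just two values. In Section 4 we improve the exponent to $(N-n)/2$ for wide tubes, and we show that nearly extremal point sets are nearly orthonormal.

## 3 Bounds for every width of the tube

**Theorem 3.1** *Let $\epsilon\ge0$ and $n\ge2$.*

1. *If $b=0$, then $V_\gamma=P_\gamma=\lfloor n\rfloor$.*
2. *If $b$ is free, then $\lfloor n\rfloor+2\le V_\gamma\le P_\gamma\le n+Cn^{1/3}\log^{2/3}n$, where $C$ is an absolute constant.*

Part 1 is a standard consequence of contraction and is included for comparison.

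**Proof of part 1.** For the lower bound take $\lfloor n\rfloor$ orthonormal vectors $\mathbf x_i$, with $s_i=s=1+\epsilon/\gamma$, $y_i=-s$ and $\mathbf w=\sum\sigma_i\mathbf x_i$. For the upper bound we use the following replacement of a single label.

**Lemma 3.1** *Let $s\ge1$, and let $(r,\sigma,W)$ be finitely valued, with $\sigma=\pm1$ and $\sigma(|r|-s)\ge1$. There is a random sign $\xi$, with mean $a$, such that*

$$H(\xi\mid W)\ge H(\sigma\mid W),\qquad E(\xi-a)r\ge1+E\sigma-|a|-a^2.$$

Given any random separation, define $\xi_i$ by applying the lemma to $(r_i,\sigma_i,W_i)$ on each atom of $\mathcal F_{i-1}$. By (2), $\sum Ea_i^2\le2D$, and hence $\sum E|a_i|\le\sqrt{2ND}$. Taking $v_i=\xi_i-a_i$ in (3), we obtain

$$E\|\mathbf w\|^2\ge N+2\sum_iE\sigma_i-2\sqrt{2ND}-2D. \tag{4}$$

If $N$ points are shattered with $b=0$, take $\sigma$ uniform. Then $D=0$ and (4) gives $N\le n$. $\square$

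**Proof of part 2.** Let $M=\lfloor n\rfloor+1$ and $s=2+\epsilon/\gamma$. Take unit vectors $\mathbf x_1,\dots,\mathbf x_M$ with pairwise inner products $-1/(M-1)$, and put $y_j=0$. Add the point $\mathbf x_0=0$, $y_0=-s$. Given $(\sigma_0,\dots,\sigma_M)$, let $\bar\sigma$ be the average of $\sigma_1,\dots,\sigma_M$ and set

$$\mathbf w=\sigma_0\frac{M-1}M\sum_{j=1}^M\sigma_j\mathbf x_j,\qquad b=\sigma_0(s+\bar\sigma).$$

For $j\ge1$ we have $\langle\mathbf w,\mathbf x_j\rangle=\sigma_0(\sigma_j-\bar\sigma)$. Thus $|r_j|=s+\sigma_j$, and

$$\|\mathbf w\|^2=(M-1)(1-\bar\sigma^2)\le n. \tag{5}$$

If $\sigma_0=-1$, then $|r_0|=|\bar\sigma|\le s-1$. If $\sigma_0=1$, then $r_0=2s+\bar\sigma\ge s+1$. So these $M+1$ points are shattered at a common level.

For the upper bound we may assume that $N\ge n$ and that $N$ is large.

**Lemma 3.2** *Suppose $N\ge n$ points are shattered and $N$ is large. After multiplying all $y_i$ and $s_i$ by a common factor greater than one, all patterns can be realized with $\|\mathbf w\|^2\le n+3/N$ and with at most $N^4$ distinct values of $b$.*

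Use these realizations. The term $2\sum E\sigma_i$ in (4) favors patterns with more points outside the tube. We therefore take the $\sigma_i$ independent with mean $m=(\log N/N)^{1/3}$. Then

$$2D\le 2N\kappa(m)+2H(b)\le N(m^2+m^4)+8\log N,$$

and

$$2\sqrt{2ND}\le Nm+\frac{2D}m\le2Nm+Nm^3+\frac{8\log N}m.$$

The terms $2Nm$ cancel in (4), leaving

$$N-n\le\frac3N+Nm^3+\frac{8\log N}m+2D=O(N^{1/3}\log^{2/3}N).$$

This implies $N=O(n)$ and then the stated bound. $\square$

## 4 The sharp bound for Support Vector regression

**Theorem 4.1** *There is an absolute constant $n_0$ such that, if $b$ is free, $\epsilon\ge2000\gamma$ and $n\ge n_0$, then*

$$\lfloor n\rfloor+2\le V_\gamma\le P_\gamma<n+2.97.$$

*In particular both dimensions are at most $\lceil n\rceil+2$, and both equal $n+2$ when $n$ is an integer.*

**Proof.** Only the upper bound remains. We first prove an inequality for random separations. We then use it to describe a nearly extremal point set and its biases, and finally apply it again with the bias turned into a weight.

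*Step 1: an entropy inequality.* In a wide tube, the points beyond the far edge contribute enough covariance to pay for relabeling them. Put $\delta=10^{-3}$.

**Lemma 4.1** *Let $(r,\sigma,W)$ be as in Lemma 3.1, with $s\ge2000$. There are a constant sign $\eta$, numbers $d$ and $\rho\ge0$, a random sign $\xi$ with mean $a$, and a function $v$ of $\xi$ with $Ev=0$, $|v|\le2$ and $Ev^2\le1$, such that:*

*(a) $d\le\kappa(a)-H(\sigma\mid W)+H(\xi\mid W)$;*

*(b) $E(2vr-v^2)\ge1-2d+2\delta\rho$;*

*(c) $1-Ev^2\le2d+\rho$;*

*(d) with $\omega=1-Ev^2+\rho$, each of the following is at most $2\omega$:*

$$E\min(1,|r-\eta(s+\xi)|),\qquad E\min(1,|r-\eta(s+\sigma)|),\qquad E(v-\eta\sigma)^2.$$

Apply the lemma successively to $(r_i,\sigma_i,W_i)$ on the atoms of $\mathcal F_{i-1}$. This defines $\xi_i$, martingale differences $v_i$, and $\mathcal F_{i-1}$-measurable variables $\eta_i,d_i,\rho_i,\omega_i$. By (a) and (2), $\sum Ed_i\le D$.

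We allow norms slightly different from one, say $|\|\mathbf x_i\|^2-1|\le\tau\le\delta$. On each atom, (b) and (c) give

$$\begin{aligned}E(2vr-\|\mathbf x\|^2v^2)&=E(2vr-v^2)+1-\|\mathbf x\|^2+(\|\mathbf x\|^2-1)(1-Ev^2)\\&\ge2-\|\mathbf x\|^2-2(1+\tau)d+\delta\rho.\end{aligned}$$

By (3), every random separation with all $s_i\ge2000$ therefore satisfies

$$E\|\mathbf w\|^2\ge2N-\sum_i\|\mathbf x_i\|^2-2(1+\tau)D+\delta\sum_iE\rho_i+E\Big\|\mathbf w-\sum_iv_i\mathbf x_i\Big\|^2. \tag{6}$$

For unit vectors this gives $E\|\mathbf w\|^2\ge N-2D$. In particular, a fixed bias realizes at most a fraction $e^{-(N-n)/2}$ of the patterns, as announced in Section 2.1.

*Step 2: the points are nearly orthonormal.* Suppose that $N\ge n+2.97$ points with $\|\mathbf x_i\|=1$ are shattered. We derive a contradiction for large $N$, which proves the theorem. All implied constants below are absolute, and all $o(1)$ terms tend to zero uniformly as $N\to\infty$.

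Fix a realization of each pattern as in Lemma 3.2, and let $\sigma$ be uniform. Then $D\le4\log N$ and $\|\mathbf w\|^2\le N$. From (6) with $\tau=0$, and from (c),

$$E\Big\|\mathbf w-\sum_iv_i\mathbf x_i\Big\|^2+\sum_iE\omega_i=O(\log N). \tag{7}$$

We need a standard anticoncentration estimate.

**Lemma 4.2** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $h=\sum_{i>j}\alpha_iv_i$, where the $\alpha_i$ are constants and $Ev_i^2\ge1/2$ whenever $\alpha_i\ne0$. Put $g=(\sum\alpha_i^2)^{1/2}$. Then $P(|h-Y|\ge g/4)\ge2c_0$ for every $\mathcal F_j$-measurable $Y$.*

Let $S=\{i:E\omega_i\le c_0/4\}$ and $M=|S|$. By (7), $N-M=O(\log N)$. Also $Ev_i^2\ge1/2$ for $i\in S$. Let $G$ be the Gram matrix of $(\mathbf x_i)_{i\in S}$, and put $\mathbf u=\mathbf w-\sum_{i\in S}v_i\mathbf x_i$. By (7) and the orthogonality of the $v_i$, we have $E\|\mathbf u\|^2=O(\log N)$.

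For $j\in S$ define

$$h_j=\sum_{i\in S,\,i>j}G_{ij}v_i,\qquad g_j=\Big(\sum_{i\in S,\,i>j}G_{ij}^2\Big)^{1/2},\qquad z_j=r_j-\eta_j(s_j+\xi_j).$$

Expanding $r_j$ shows that $h_j$ differs from $z_j-\langle\mathbf u,\mathbf x_j\rangle$ by an $\mathcal F_j$-measurable variable. By Lemma 4.2, one of the following holds.

- $P(|\langle\mathbf u,\mathbf x_j\rangle|\ge g_j/8)\ge c_0$. Then $g_j^2\le(64/c_0)E\langle\mathbf u,\mathbf x_j\rangle^2$.
- $P(|z_j|\ge g_j/8)\ge c_0$. Then (d) gives $c_0\min(1,g_j/8)\le2E\omega_j\le c_0/2$. Hence $g_j\le16E\omega_j/c_0\le4$, and $g_j^2\le(64/c_0)E\omega_j$.

Write $\|\cdot\|_F$ for the Frobenius norm and $\|G\|$ for the operator norm. Since $\sum_{j\in S}\langle\mathbf u,\mathbf x_j\rangle^2\le\|G\|\|\mathbf u\|^2$, summing over $j$ gives

$$\|G-I\|_F^2=2\sum_{j\in S}g_j^2=O\big((1+\|G\|)\log N\big).$$

As $\|G\|\le1+\|G-I\|_F$, we conclude that

$$\|G-I\|_F=O(\log N),\qquad\|G\|=O(\log N). \tag{8}$$

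*Step 3: the biases form at most two clusters.* For $j\in S$ put

$$p_j=\langle\mathbf w,\mathbf x_j\rangle-\eta_j\sigma_j,\qquad q_j=r_j-\eta_j(s_j+\sigma_j),$$

so that

$$b=y_j+\eta_js_j+q_j-p_j. \tag{9}$$

We have $p_j=\langle\mathbf u,\mathbf x_j\rangle+\sum_{i\in S\setminus\{j\}}G_{ij}v_i+(v_j-\eta_j\sigma_j)$. By (7), (8) and (d),

$$E\sum_{j\in S}p_j^2=O(\log^2N),\qquad E\sum_{j\in S}\min(1,|q_j|)=O(\log N).$$

Let $\Lambda=\log^3N$. Call a pattern *typical* if there is some $\eta\in\{-1,1\}^S$ for which both sums are at most $\Lambda$, and fix one such $\eta$ for it. By Markov's inequality a fraction $1-o(1)$ of the patterns are typical.

Compare two typical patterns, marking the second by primes. Let $J$ be the set of $j\in S$ at which one of $|p_j|,|q_j|,|p'_j|,|q'_j|$ exceeds 1. Then $|J|\le4\Lambda$, and by (9),

$$|b-b'-(\eta_j-\eta'_j)s_j|\le4\qquad(j\in S\setminus J).$$

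Call the patterns *close* if $|b-b'|\le4$. If they are close, then $\eta=\eta'$ on $S\setminus J$. If they are not, then $\eta=-\eta'$ on $S\setminus J$. Three signs cannot be pairwise opposite, and $12\Lambda<M$. So among any three typical patterns two are close.

Fix a typical pattern $\sigma^1$. Let $\mathcal T_1$ consist of the typical patterns close to it, and $\mathcal T_2$ of the other typical patterns. If $\mathcal T_2$ is nonempty, fix $\sigma^2\in\mathcal T_2$. Every member of $\mathcal T_2$ is close to $\sigma^2$, and the corresponding sign vectors satisfy $\eta^2=-\eta^1$ outside at most $4\Lambda$ coordinates.

For close patterns we claim that

$$\sum_{j\in S}(r_j-r'_j)=\sum_{j\in S}\eta'_j(\sigma_j-\sigma'_j)+O(\Lambda). \tag{10}$$

For $j\notin J$ the two summands differ by $q_j-q'_j$, and these differences total at most $2\Lambda$ in absolute value. For $j\in J$ we have

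$$|r_j-r'_j|\le|b-b'|+|\langle\mathbf w-\mathbf w',\mathbf x_j\rangle|\le6+|p_j|+|p'_j|.$$

By Cauchy–Schwarz, $J$ contributes $O(\Lambda)$ to each side. This proves (10).

Let $\bar{\mathbf x}=M^{-1}\sum_{j\in S}\mathbf x_j$ and $\tilde b=b+\langle\mathbf w,\bar{\mathbf x}\rangle$. The left side of (10) equals $M(\tilde b-\tilde b')$. Taking $\sigma'=\sigma^k$, we find constants $\beta_k$ such that $M(\tilde b-\beta_k)=\sum_{j\in S}\eta^k_j\sigma_j+O(\Lambda)$ on $\mathcal T_k$. Hence

$$\sqrt M\,|\tilde b-\beta_k|\le|\zeta|+o(1)\ \text{ on }\mathcal T_k,\qquad\text{where }\ \zeta=\frac1{\sqrt M}\sum_{j\in S}\eta_j^1\sigma_j. \tag{11}$$

*Step 4: the bias becomes a weight.* Put $\nu=3/5$. For uniform $\sigma$, the central limit theorem gives $Ee^{-\zeta^2/(2\nu)}=(1+1/\nu)^{-1/2}+o(1)$. So for some $k\in\{1,2\}$,

$$Z:=2^{-N}\sum_{\sigma\in\mathcal T_k}e^{-\zeta^2/(2\nu)}\ge\tfrac12(1+1/\nu)^{-1/2}-o(1). \tag{12}$$

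From now on draw $\sigma$ from $\mathcal T_k$ with probability $2^{-N}e^{-\zeta^2/(2\nu)}/Z$. Add one dimension, and set

$$\tilde{\mathbf x}_i=\big(\mathbf x_i-\bar{\mathbf x},\ \sqrt{\nu/M}\big),\qquad\tilde{\mathbf w}=\big(\mathbf w,\ \sqrt{M/\nu}\,(\tilde b-\beta_k)\big).$$

Then $\langle\tilde{\mathbf w},\tilde{\mathbf x}_i\rangle+\beta_k-y_i=r_i$ for all $i\le N$. Thus $(\sigma,\tilde{\mathbf w},\beta_k)$ is a random separation of the new points, with a constant bias. Its deficit is

$$D=-\frac{E\zeta^2}{2\nu}-\log Z.$$

Since $D\ge0$, (12) shows that $D$ and $E\zeta^2$ are both $O(1)$. By (11),

$$E\|\tilde{\mathbf w}\|^2\le n+E\zeta^2/\nu+o(1).$$

By (8), $\|\bar{\mathbf x}\|^2\le\|G\|/M=O(\log N/N)$, so (6) applies to the new points with $\tau=o(1)$. Moreover $\sum_{i\in S}\|\mathbf x_i-\bar{\mathbf x}\|^2\le M$, and therefore

$$\sum_i\|\tilde{\mathbf x}_i\|^2\le M+(N-M)(1+\|\bar{\mathbf x}\|)^2+\nu N/M=N+\nu+o(1).$$

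Substituting in (6) and dropping its last two terms, we get

$$n+\frac{E\zeta^2}\nu\ge N-\nu+\frac{E\zeta^2}\nu+2\log Z-o(1).$$

By (12),

$$N-n\le\nu+\log\big(4(1+1/\nu)\big)+o(1)=\frac35+\log\frac{32}3+o(1).$$

The constant is $2.9671\ldots$, which contradicts $N\ge n+2.97$ for large $N$. $\square$

Both roundings in the theorem occur at non-integer $n$. If the fractional part of $n$ is at most $0.03$, the dimension is $\lfloor n\rfloor+2$. On the other hand, if $M$ is odd in (5), then $|\bar\sigma|\ge1/M$ and the construction needs only $n\ge(M-1)(1-M^{-2})$. So just below an even integer the dimension is $\lceil n\rceil+2$. The same parity effect appears in classification [6].

## 5 Conclusion

For Support Vector regression at small scales, a free bias adds two to the $V_\gamma$ dimension, up to rounding. Within the range of Theorem 4.1, the same two bounds hold for every $\epsilon$, for every range of outputs containing $[-\epsilon-2\gamma,0]$, and whether or not the levels are equal.

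We have not optimized the constant 2000 or computed $n_0$, and for general non-integer $n$ we do not decide between the two roundings. The main open case is the narrow tube, and in particular the $L_1$ loss. There Theorem 3.1 places the cost of the bias between 2 and $O(n^{1/3}\log^{2/3}n)$. The proof of Theorem 4.1 uses only $s_i\ge2000$. So for large $n$, a set of more than $\lceil n\rceil+2$ points could be shattered by the $L_1$ loss at a common level only if that level were below $2000\gamma$.

## Appendix

### Proof of Lemma 3.1

Changing the signs of $r$ and $\xi$ if necessary, assume $\theta=Er\ge0$. Put $z=\sigma(|r|-s)-1\ge0$. Using extra randomness, choose an event $\Pi$ with

$$P(\Pi,\sigma=1\mid W)=P(\Pi,\sigma=-1\mid W)=\min_\pm P(\sigma=\pm1\mid W).$$

For each value of $W$, put $\xi=1$ on the half of $\Pi$ where $r$ is largest and $\xi=-1$ on the other half, breaking ties at random. However $\xi$ is defined off $\Pi$, we have

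$$|E[\xi\mid W]|\le P(\Pi^c\mid W)=|E[\sigma\mid W]|.$$

This gives the entropy inequality.

Let $\mu(W)$ be a median of $r$ on $\Pi$ given $W$. Both $\xi1_\Pi$ and $\sigma1_\Pi$ have mean zero given $W$. So for every constant $c$,

$$E\,\xi(r-c)1_\Pi=E|r-\mu|1_\Pi\ge E\,\sigma(|r|-|\mu|)1_\Pi=E(1+z)1_\Pi. \tag{13}$$

Off $\Pi$ put $\xi=\operatorname{sign}(r-c)$, where $\operatorname{sign}0=1$ and $c$ is chosen below. Note that $E(\xi-a)r=E\xi(r-c)-a(\theta-c)$.

*Case $\theta\le s$.* Take $c=\max(\theta-1,0)$, so that $0\le c\le s-1$ and $|\theta-c|\le1$. Then $|r-c|\ge1+\sigma$. Together with (13) this gives $E\xi(r-c)\ge1+E\sigma$. Hence $E(\xi-a)r\ge1+E\sigma-|a|$.

*Case $\theta>s$.* Take $c=s$, and let $\ell=P(\Pi^c,\ r<-s)$. Off $\Pi$ the signs $\xi$ and $\sigma$ differ exactly when $r<-s$, so $a=E\sigma-2\ell$. The inequalities

$$|r-s|\ge1+z,\qquad r-s\le\sigma+z$$

always hold, and each has slack at least 2 when $r<-s$. Therefore $E\xi(r-s)\ge1+Ez+2\ell$ and $0<\theta-s\le a+Ez$. The latter implies $a(\theta-s)\le a^2+Ez$. It follows that

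$$E(\xi-a)r\ge1+2\ell-a^2=1+E\sigma-a-a^2.\qquad\square$$

### Proof of Lemma 3.2

Let $U$ be the union of the $2N$ closed intervals of radius $\sqrt n+1$ centered at the points $y_i\pm s_i$. Fix a realization $(\mathbf w,b)$ of a pattern.

If $b\notin U$, then as $b$ moves in its component of the complement of $U$, each $r_i$ stays at distance more than 1 from $\pm s_i$. We may thus replace $b$ by a fixed point of that component. There are at most $2N+1$ components.

If $b\in U$, round it to the nearest multiple of $N^{-2}$. This leaves $O(N^{7/2})$ values in all, and (1) holds with right side $1-N^{-2}$. Now multiply $\mathbf w,b,y_i,s_i$ by $(1-N^{-2})^{-1}$. This restores (1), and $n(1-N^{-2})^{-2}\le n+3/N$. $\square$

### Proof of Lemma 4.1

Choose $\eta$ so that the event $B=\{\eta r<-s\}$ has probability $\alpha\le P(\eta r>s)$. Put $t=\eta r-s$ and $z=|t|-1\ge0$. The sign of $t$ equals $\sigma$ except on $B$. On $B$ we have $z\ge2s$, so

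$$\alpha\le\frac{Ez}{2s}\le\frac\delta4Ez. \tag{14}$$

Start with $\xi=\operatorname{sign}t$. For each value of $W$, let $\ell=P(B\mid W)$ and $p=P(\sigma=-1\mid W)$.

- If $0<\ell\le\delta p$, *switch* $\xi$ to $+1$ on $\{\sigma=-1\}$ with probability $\ell/p$, using an independent coin. Then $\xi$ and $\sigma$ have the same law given this value of $W$. The same is true, without switching, if $\ell=0$.
- If $\ell>\delta p$, make no change. Given this value of $W$, the entropy of $\sigma$ exceeds that of $\xi$ by at most the conditional entropy of $\sigma$ given $\xi$, which is

$$\ell\log\frac{\ell+p}\ell+p\log\frac{\ell+p}p\le\ell\,(\log1001+1)\le8\ell.$$

Averaging over $W$ shows that (a) holds with $d=\kappa(a)-8\alpha$. Each value of $\xi$ has probability at least $\alpha$, so $\alpha\le(1-|a|)/2$.

*Case $|a|>1-8\delta$.* Here $\alpha<0.004$ and $\kappa(a)\ge\kappa(0.992)>0.66$, so $d>0.62$. Take $v=0$ and $\rho=1$. Then $\omega=2$, and (b), (c) and (d) are immediate.

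*Case $|a|\le1-8\delta$.* Take $v=\eta(\xi-a)$ and $\rho=Ez$, so that $Ev^2=1-a^2$. Let $Q$ be the event that $\xi$ was switched. Then $P(Q)\le\alpha$. No outcome is switched with probability greater than $\delta$, so $E[z1_Q]\le\delta\rho$. We have $\xi t=1+z$ off $Q$ and $\xi t=-(1+z)$ on $Q$. Hence

$$\begin{aligned}Evr=E(1-a\xi)\xi t&\ge E(1-a\xi)(1+z)-4E[(1+z)1_Q]\\&\ge1-a^2+8\delta\rho-4\alpha-4\delta\rho.\end{aligned}$$

Also $a^2\le2\kappa(a)=2d+16\alpha$, which with (14) proves (c). Combining these estimates and using (14) again,

$$E(2vr-v^2)\ge1-a^2+8\delta\rho-8\alpha\ge1-2d+8\delta\rho-24\alpha\ge1-2d+2\delta\rho.$$

This is (b).

For (d), note that $|r-\eta(s+\xi)|=z$ off $Q$, so the first quantity is at most $\rho+\alpha$. Similarly $|r-\eta(s+\sigma)|=z$ off $B$, so the second is at most $\rho+\alpha$. The third is

$$E(\xi-a-\sigma)^2\le2a^2+8P(\xi\ne\sigma)\le2a^2+16\alpha.$$

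By (14), all three are at most $2(a^2+\rho)=2\omega$. $\square$

### Proof of Lemma 4.2

Assume $g>0$. Orthogonality gives $Eh^2\ge g^2/2$. Azuma's inequality gives $P(|h|\ge t)\le2e^{-t^2/(8g^2)}$, and hence $Eh^4\le256g^4$.

Let $h'$ be a copy of $h$ that is conditionally independent of it given $\mathcal F_j$. Since $E[h\mid\mathcal F_j]=0$, we have $E(h-h')^2\ge g^2$. Also $E(h-h')^4\le4096g^4$. By the Paley–Zygmund inequality,

$$P(|h-h'|\ge g/2)\ge\frac9{16\cdot4096}.$$

On this event one of $|h-Y|$ and $|h'-Y|$ is at least $g/4$. These two variables have the same law, so $c_0=10^{-5}$ suffices. $\square$
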